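\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Var}{\mathsf{Var}}
\newcommand{\END}{\mathsf{end}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\Even}{\mathsf{Even}}

\title[When injecting finiteness proves completeness]{When injecting finiteness proves completeness:\\ a dichotomy for monadic logics of safe traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Campbell and Greenberg axiomatize linear temporal logic on finite traces using ordinary induction and an axiom saying that time ends, and they suggest that the method is general. We determine when it works for monadic second-order logic on traces that carry additional binary relations, such as call--return or send--receive edges, and obey a definable safety condition. Induction, finiteness, and the safety condition itself give a complete system exactly when \emph{any} effective, sound and complete system exists, and exactly when the finite traces have bounded clique-width. In that case, dropping the finiteness axiom leaves a complete system for possibly infinite traces. If the condition is also first-order, the first-order versions of both systems are complete. The dichotomy fails for conditions not in safety form, and for ternary relations.
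\end{abstract}

\maketitle

\section{Introduction}

A completeness proof for a temporal logic usually begins with a search for axioms. For linear temporal logic on finite traces (LTL$_f$), the outcome is simple. One keeps the induction principle of infinite time, reads ``next'' weakly, and asserts $\lozenge\,\END$. Campbell and Greenberg~\cite{CG} call the last step \emph{injecting finiteness}. They expect their method to carry over to other logics, with the caveat that somebody must first find the right axioms.

Many logics see more of an execution than the order of its events. They can follow a call to its return, or a message from its sending to its receipt. Does injecting finiteness work for these logics? Which further axioms do they need? Do their finite and infinite versions succeed or fail together?

We answer these questions for monadic second-order logic (MSO). Let traces carry finitely many binary relations, and let the admissible traces be those whose prefixes all satisfy a sentence $\alpha$. Take the usual axioms for quantifiers and order, induction, finiteness, and the assertion that every prefix satisfies $\alpha$. We prove that \emph{either this system is complete, or no sound effective system is}. In this setting there are no further axioms to find.

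The dividing line is bounded clique-width, which is known to govern decidability. Completeness asks for more. A bound on width is a fact about actual finite traces. It may be a deep theorem, and our axioms do not mention it, so it could fail in a nonstandard model. We show that it holds there by an induction inside the model. If one prefix obeys the bound, the next obeys a worse bound. The worse bound is enough to make that prefix indistinguishable from finite traces. Finite traces obey the original bound, so the prefix does too.

Our contributions are the following.
\begin{itemize}
\item A dichotomy for MSO on safety classes of traces with binary relations. The systems with and without the finiteness axiom are both complete, for finite and for possibly infinite traces respectively, or neither logic has an effective axiomatization (Theorem~\ref{thm:main}).
\item Completeness of the corresponding first-order systems, when $\alpha$ is first-order and the width is bounded (also Theorem~\ref{thm:main}).
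\item The same dichotomy for finite partially ordered executions, for MSO with a parity predicate and a finiteness scheme (Theorem~\ref{thm:partial}).
\item Counterexamples showing that neither the safety form nor the restriction to binary relations can be dropped (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Related work}

Ro\c{s}u~\cite{Rosu} axiomatized LTL$_f$ with a coinduction rule. Campbell and Greenberg~\cite{CG} obtained completeness from induction and finiteness by adapting the proof of Kr\"oger and Merz~\cite{KM}. On plain finite traces, LTL$_f$ has the expressive power of first-order logic (FO), and its dynamic extension LDL$_f$ has that of MSO~\cite{DGV}. We therefore use FO and MSO as their counterparts on richer traces.

Earlier completeness theorems for these logics treat particular classes of structures. Siefkes~\cite{Siefkes} axiomatized MSO on infinite words, and Riba~\cite{Riba} gave a model-theoretic proof. Doets~\cite{Doets} treated FO on several classes of labelled orders and trees. Gheerbrant and ten Cate~\cite{GtC} treated MSO and two of its fragments on finite trees, and proposed classes of bounded treewidth as the next candidates. Their work is the closest to ours. From them and from Doets we take the plan of replacing a nonstandard model by a standard one that agrees with it up to a given quantifier rank.

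Seese~\cite{Seese} and Courcelle and Oum~\cite{CO} showed that decidability of suitable monadic logics forces bounded width. The negative half of our dichotomy is an application of the latter result. Decompositions of finite graphs can be defined in monadic logic when the treewidth is bounded~\cite{BP}, and a recent preprint treats bounded clique-width~\cite{Siebertz}. One could use such results to postulate a decomposition as an additional axiom. We neither postulate nor define one.

Our splitting lemma adapts the greedy approximation of branch-width by Oum and Seymour~\cite{OS}. Our composition arguments are those of Feferman and Vaught~\cite{FV} and Shelah~\cite{Shelah}. The main new steps derive the width bound from the safety axiom (Lemma~\ref{lem:invariant}) and pass from the prefixes of a nonstandard model to the whole (Lemmas~\ref{lem:boundedcuts} and~\ref{lem:cofinal}).

\subsection{Applications}

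Madhusudan and Parlato~\cite{MP} explain many decidability results for automata with storage by bounding the treewidth of their executions. Examples include one stack, and several stacks with a fixed bound on context switches or phases. These are first-order safety conditions, as is a fixed bound on the number of messages in transit. Theorem~\ref{thm:main} axiomatizes FO and MSO on each of these classes, in finite and infinite time, with no further proof. Theorem~\ref{thm:partial} does the same for MSO on the finite graphs that exclude a fixed planar minor, which have bounded treewidth~\cite{RS}.

\section{Modeling time}

Fix a finite set $\Var$ of propositional variables and binary relation symbols $R_1,\dots,R_d$. We also write $R_0$ for the order $<$.

\begin{definition}[Traces]
A \emph{trace} is a structure whose points are $\{0,\dots,t\}$ or $\mathbb N$, in their usual order. It interprets each $v\in\Var$ as a set of points and each of $R_1,\dots,R_d$ as a binary relation. Its \emph{prefixes} are the substructures induced on the intervals $[0,t]$.
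\end{definition}

\begin{definition}[Safety]
For an MSO sentence $\alpha$, let $\Safe(\alpha)$ be $\forall t\,\alpha^{[0,t]}$, where the superscript restricts all quantifiers to $[0,t]$. A trace is \emph{$\alpha$-safe} if it satisfies $\Safe(\alpha)$.
\end{definition}

If $\alpha$ defines a prefix-closed class of finite traces, that class consists exactly of the finite $\alpha$-safe traces. For example, let $\alpha$ say that $R_1$ is a matching whose edges point forward and never cross. The safe traces are then the executions of a stack. Forbidding nested edges instead gives a queue.

We measure a trace by how much information passes between a set of points and its complement. The next definition applies to any structure with these relations. We write $X^c$ for the complement of $X$.

\begin{definition}[Links and cuts]
For distinct points $x,y$, let $\link(x,y)$ list the truth values of $R_j(x,y)$ and $R_j(y,x)$ for $0\le j\le d$. There are at most $\lambda=2^{2d+2}$ links. Two points outside $X$ are \emph{$X$-equivalent} if they have the same link to each point of $X$. The \emph{index} $\iota(X)$ is the number of $X$-equivalence classes. A set $Y$ is a \emph{$k$-cut} if $\iota(Y)\le k$ and $\iota(Y^c)\le k$.
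\end{definition}

\begin{definition}[Width]
A finite trace has \emph{width at most $k$} if its points are the leaves of a rooted binary tree in which the leaves below each node form a $k$-cut.
\end{definition}

Bounded width is one of the standard equivalent formulations of bounded clique-width (see~\cite{CE,OS}). Our proofs use only the definition above.

For the applications, suppose that the graph of successor edges and $R_1,\dots,R_d$-edges has treewidth $w$. A tree decomposition gives a binary tree in which the edges across each cut are covered by $w+1$ points. The links from any other point to the opposite side are determined by its links to these points. So the width is at most $\lambda^{w+1}+w+1$.

\section{FO and MSO on safe traces}

We read a formula $\phi(x)$, possibly with other free variables, as a statement about the moment $x$. Temporal operators then become abbreviations (Figure~\ref{fig:axioms}). We assume a standard calculus for first-order logic with equality. For MSO the calculus has a second sort for sets, with extensionality.

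\begin{figure}[ht]
\raggedright
\textbf{Encodings}
\[
\begin{array}{r@{\;}l@{\qquad}r@{\;}l}
S(x,y)&= x<y\wedge\neg\exists z\,(x<z<y)\\
(\bullet\phi)(x)&=\forall y\,(S(x,y)\Rightarrow\phi(y)) & \END&=\bullet\bot\\
(\square\phi)(x)&=\forall y\,(x\le y\Rightarrow\phi(y)) & \lozenge\phi&=\neg\square\neg\phi
\end{array}
\]
\textbf{Axioms}
\[
\begin{array}{l@{\qquad}r}
\exists X\,\forall x\,(x\in X\Leftrightarrow\phi),\ X\text{ not free in }\phi\ \text{(MSO only)}&\textsc{Comprehension}\\[.3em]
<\text{ is a strict linear order with a least point }0&\textsc{Order}\\[.3em]
\forall x\,(\phi\Rightarrow\bullet\phi)\Rightarrow\forall x\,(\phi\Rightarrow\square\phi)&\textsc{Induction}\\[.3em]
\Safe(\alpha)&\textsc{Safety}\\[.3em]
\forall x\,\lozenge\,\END&\textsc{Finite}
\end{array}
\]
\caption{Proof theory. The schemes allow parameters.}
\label{fig:axioms}
\end{figure}

Let $T(\alpha)$ be the system without \textsc{Finite}, and let $T_f(\alpha)$ be the system with it. When $\alpha$ is first-order, each has an FO version, whose proofs contain only first-order formulae.

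\begin{theorem}[Dichotomy]\label{thm:main}
For every MSO sentence $\alpha$ about traces with binary relations, the following are equivalent.
\begin{enumerate}
\item $T_f(\alpha)$ proves every MSO sentence true in all finite $\alpha$-safe traces.
\item $T(\alpha)$ proves every MSO sentence true in all $\alpha$-safe traces, finite and infinite.
\item The MSO sentences true in all finite $\alpha$-safe traces are recursively enumerable.
\item The MSO sentences true in all $\alpha$-safe traces are recursively enumerable.
\item The finite $\alpha$-safe traces have bounded width.
\end{enumerate}
If these conditions hold and $\alpha$ is first-order, then (1) and (2) also hold for FO sentences and the FO versions of the systems.
\end{theorem}

Completeness survives the addition of finitely many sentences, by the deduction theorem. So once the conditions hold, we may add any definable liveness or fairness assumption as an axiom, or restrict to infinite traces by adding $\forall x\,\neg\END$.

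\subsection{Soundness}

\begin{theorem}[Soundness]
The theorems of $T(\alpha)$ hold in all $\alpha$-safe traces, and those of $T_f(\alpha)$ hold in all finite ones.
\end{theorem}
\begin{proof}
\textsc{Induction} holds because any later point of a trace is reached in finitely many successor steps. \textsc{Finite} holds when there is a last point. The remaining axioms hold by definition.
\end{proof}

\subsection{Consequences}

We treat FO and MSO together. A \emph{model} is a structure satisfying \textsc{Order} and \textsc{Induction}. For MSO it also has a family of \emph{admissible} sets, over which the set variables range, and it satisfies \textsc{Comprehension}. By the G\"odel--Henkin completeness theorem, every consistent extension of these axioms has a countable model (see~\cite{GtC}).

``Definable'' always allows parameters. In the MSO case, the definable sets are thus the admissible ones. A set is \emph{bounded} if it lies in some $[0,b]$; it may still be infinite. The substructure induced on a definable set inherits the admissible subsets of that set. We write $M_t$ for the prefix of $M$ on $[0,t]$.

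Order definable sets \emph{lexicographically}: $X$ precedes $X'$ if the first point at which they differ lies in $X'$.

\begin{lemma}[Working in a model]\label{lem:model}
In every model $M$:
\begin{enumerate}
\item Every point $t$ that is not last has a successor $t+1$.
\item Every nonempty definable set has a least point, and has a greatest point if it is bounded.
\item If for each $x\le u$ some $y$ satisfies $\phi(x,y)$, then there is a $b$ such that for each $x\le u$ some $y\le b$ does.
\item Every nonempty, uniformly definable family of subsets of $[0,b]$ has a lexicographically least member. This member is minimal under inclusion.
\item Each $M_t$, expanded by finitely many sets definable in $M$, is a model. It satisfies $\Safe(\alpha)$ if $M$ does.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a property \emph{inductive} if it passes from points to their successors.

(1) If $t$ has no successor, then $x\le t$ is inductive, so $t$ is last.

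(2) If $D$ has no least point, then ``no point of $D$ is $\le x$'' holds at $0$ and is inductive, so $D$ is empty. If $D$ is nonempty and has no greatest point, then ``some point of $D$ is $>x$'' holds at $0$ and is inductive, so $D$ is unbounded.

(3) By induction on $t\le u$, some $b$ serves for all $x\le t$.

(4) By induction on $t$, some member is least when only points $\le t$ are compared. Indeed, among the members that are least on the points before $t$, choose one omitting $t$ if there is one. Take $t=b$. By (2), a proper subset precedes its superset.

(5) Relativize formulae to $[0,t]$. For \textsc{Induction}, use the instance for $x\le t\Rightarrow\phi^{[0,t]}(x)$ in $M$.
\end{proof}

\begin{lemma}[Index properties]\label{lem:index}
Let $X$ and $Y$ have finite index.
\begin{enumerate}
\item $\iota(X^c)\le\lambda^{\iota(X)}$.
\item $\iota(\{x\})\le\lambda$ and $\iota(X\setminus\{x\})\le\iota(X)+1$.
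\item If $V$ consists of one point from each $X$-class, then $\iota(X\cap Y)\le|V\cap Y|+\iota(Y)$.
\item If $<$ is linear, then $X^c$ has at most $\iota(X)$ maximal convex parts.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), the $X^c$-class of a point is determined by its links to representatives of the $X$-classes. Item (2) is immediate.

For (3), the points outside $Y$ meet at most $\iota(Y)$ of the $(X\cap Y)$-classes. A point of $Y\setminus X$ is $X$-equivalent, and hence $(X\cap Y)$-equivalent, to some $v\in V$. Either $v\in V\cap Y$, or $v$ lies outside $Y$ and its class has already been counted.

For (4), two points with a point of $X$ between them are not $X$-equivalent.
\end{proof}

By Lemmas~\ref{lem:model}(2) and~\ref{lem:index}(4), a definable set of index at most $n$ is the complement of a union of at most $n$ intervals $[a,b]$ or $[a,\infty)$. The condition $\iota(X)\le n$ is first-order. So for fixed $n$, \emph{even FO can quantify over the definable sets of index at most $n$}, and over their complements, by quantifying over endpoints. In particular, the following is a first-order sentence.

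\begin{definition}[Separation]
For positive integers $k,m,n$, the sentence $\Sep(k,m,n)$ says: for any $n$ distinct points, some definable $k$-cut has at least $m$ of them on each side.
\end{definition}

\begin{lemma}[Splitting]\label{lem:split}
Let a model satisfy $\Sep(k,m,n)$ with $m>k$, and let $N=\max(n,\lambda)$. Every definable set $X$ with at least two points and index at most $N$ is the disjoint union of two nonempty definable sets of index at most $N$.
\end{lemma}
\begin{proof}
If $\iota(X)<n$, split off one point and use Lemma~\ref{lem:index}(2). Otherwise, let $V$ represent the $X$-classes, and take a $k$-cut $Y$ with at least $m$ points of $V$ on each side. By Lemma~\ref{lem:index}(3), both $X\cap Y$ and $X\cap Y^c$ have index at most $\iota(X)-m+k<\iota(X)$. Neither can equal $X$, so both are nonempty.
\end{proof}

\begin{lemma}[Width and separation]\label{lem:width}
A finite trace of width at most $k$ satisfies $\Sep(k,m,3m)$ for every $m$. Conversely, the finite traces satisfying a fixed $\Sep(k,m,n)$ with $m>k$ have bounded width.
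\end{lemma}
\begin{proof}
Given $3m$ points, take a lowest node of the tree with at least $m$ of them below it. It has at most $2m$ of them below it. For the converse, apply Lemma~\ref{lem:split} repeatedly, starting from the whole trace, which has index $0$. By Lemma~\ref{lem:index}(1), every resulting set is a $\lambda^N$-cut.
\end{proof}

\subsection{Completeness}

Two structures are \emph{$q$-equivalent} if they satisfy the same sentences of quantifier rank at most $q$. There are finitely many equivalence classes, called \emph{$q$-types}, and each is defined by a sentence. A structure is \emph{pseudofinite} if for every $q$ it is $q$-equivalent to a finite structure in which all sets are admissible. We use the usual Ehrenfeucht--Fra\"iss\'e games, with set moves restricted to admissible sets~\cite{GtC}.

The proof has three stages. We show that separation makes a model with a last point pseudofinite (Lemma~\ref{lem:pseudo}). We then derive separation from the safety axiom (Lemma~\ref{lem:invariant}). Finally, we cut a model with no last point into pseudofinite blocks (Lemmas~\ref{lem:boundedcuts} and~\ref{lem:cofinal}) and assemble an infinite trace from finite replacements (Lemma~\ref{lem:infinite}).

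If $X$ is definable and $\iota(X^c)$ is finite, the \emph{canonical colouring} of $X$ numbers the $X^c$-classes in the order of their least points. It is uniformly definable for each bound on $\iota(X^c)$. The colour of a point determines its link to each point outside $X$. If $X\subseteq X'$, the colour of a point in $X$ also determines its colour in $X'$.

\begin{lemma}[Separation gives finite models]\label{lem:pseudo}
A model with a last point that satisfies $\Sep(k,m,n)$ with $m>k$ is pseudofinite.
\end{lemma}
\begin{proof}
Fix $q\ge1$ and let $N=\max(n,\lambda)$. For a nonempty definable $X$ of index at most $N$, let $[X]$ be the induced substructure with its canonical colouring. It has at most $\lambda^N$ colours. Call $X$ \emph{bad} if $[X]$ is not $q$-equivalent to a finite structure. Badness depends only on the $q$-type of $[X]$, so the bad sets form a uniformly definable family.

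Suppose there is a bad set, and take a minimal one, $X$, by Lemma~\ref{lem:model}(4). Singletons are not bad, so Lemma~\ref{lem:split} splits $X$ into $X_1$ and $X_2$. By minimality, $[X_1]$ and $[X_2]$ are $q$-equivalent to finite structures $F_1$ and $F_2$.

The link between $x_1\in X_1$ and $x_2\in X_2$ is a function of their two colours. The colouring of $X$ on each $X_i$ is a function of the colouring of $X_i$. Use these same functions to link and recolour the disjoint union of $F_1$ and $F_2$. Duplicator wins the $q$-round game between the result and $[X]$ by playing on the two parts separately. She splits a set move into its two parts and answers with the union of her answers, which is admissible. So $X$ is not bad, a contradiction.

The whole model has index $0$, and we have shown that it is not bad.
\end{proof}

None of the sentences $\Sep(k,m,n)$ is among our axioms. The next lemma shows that none needs to be.

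\begin{lemma}[Separation is invariant]\label{lem:invariant}
Suppose the finite $\alpha$-safe traces have width at most $k$, where $k\ge1$, and let $m=\lambda k+1$. Every prefix of a model $M$ of $T(\alpha)$ satisfies $\Sep(k,m,3m)$.
\end{lemma}
\begin{proof}
The statement ``$M_t$ satisfies $\Sep(k,m,3m)$'' is a formula in $t$, so we may use \textsc{Induction} in $M$. It holds vacuously at $0$. Suppose it holds at $t$.

We first obtain a weaker statement at $t+1$. Among any $3m+1$ points of $M_{t+1}$, at least $3m$ lie in $M_t$. Take a $k$-cut $Y$ of $M_t$ with at least $m$ of these on each side, and add $t+1$ to $Y$. Each $Y$-class breaks into at most $\lambda$ classes, according to its links to $t+1$. The index of the other side grows by at most one. Thus
\[
M_{t+1}\models\Sep(\lambda k,\,m,\,3m+1).
\]

Since $m>\lambda k$, Lemmas~\ref{lem:model}(5) and~\ref{lem:pseudo} show that $M_{t+1}$ is pseudofinite. If it failed $\Sep(k,m,3m)$, some finite structure would satisfy
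\[
\textsc{Order}\wedge\Safe(\alpha)\wedge\neg\Sep(k,m,3m).
\]
Such a structure is a finite $\alpha$-safe trace, so it has width at most $k$. This contradicts Lemma~\ref{lem:width}.
\end{proof}

These two lemmas settle finite time. \emph{For the next three lemmas, let $M$ be a countable model with no last point, all of whose prefixes satisfy one sentence $\Sep(k,m,n)$ with $m>k$.} A cut of a prefix may have large index in $M$, since later points can distinguish its members. We first find cuts for which this does not happen.

\begin{lemma}[Cuts that survive the future]\label{lem:boundedcuts}
For any $n$ distinct points of $M$, some bounded definable set $Y$ contains at least $m$ of them and has $\iota(Y^c)\le k$ in $M$.
\end{lemma}
\begin{proof}
Say that $y$ \emph{distinguishes} $x$ and $x'$ if $\link(x,y)\ne\link(x',y)$. Choose $u_0$ above the given points. Given $u_i$, two applications of Lemma~\ref{lem:model}(3) yield $u_{i+1}>u_i$ with this property: if $x,x'\le u_i$ are distinguished by a point after $u_i$, then they are distinguished by a point of $J_i=(u_i,u_{i+1}]$.

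In the prefix ending at $u_{2k}$, take a $k$-cut $Z$ with at least $m$ of the given points on each side. Each side has at most $k$ convex parts, so the side changes at most $2k-1$ times. Hence one of $J_0,\dots,J_{2k-1}$ lies wholly on one side. Exchanging the sides if necessary, assume $J_i\cap Z=\emptyset$, and put $Y=Z\cap[0,u_i]$.

The set $Y$ contains at least $m$ of the given points. Its points fall into at most $k$ classes according to their links to the other side of $Z$ in the prefix. Two points in the same class are distinguished neither by $[0,u_i]\setminus Y$ nor by $J_i$. By the choice of $u_{i+1}$, no point after $u_i$ distinguishes them. So they are $Y^c$-equivalent in $M$.
\end{proof}

Call a bounded definable set $X$ a \emph{stage} if $\iota(X^c)\le n$.

\begin{lemma}[Stages exhaust time]\label{lem:cofinal}
Every interval $[0,t]$ is contained in a stage.
\end{lemma}
\begin{proof}
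The statement is first-order in $t$, so we use \textsc{Induction}. The set $\{0\}$ is a stage. Suppose the stage $X$ contains $[0,t]$.

If $\iota(X^c)=n$, let $V\subseteq X$ represent the $X^c$-classes, and apply Lemma~\ref{lem:boundedcuts} to $V$ to obtain $Y$. By Lemma~\ref{lem:index}(3),
\[
\iota(X^c\cap Y^c)\le|V\setminus Y|+k\le n-m+k<n.
\]
Replacing $X$ by $X\cup Y$ if necessary, we may thus assume $\iota(X^c)<n$. Then $X\cup\{t+1\}$ is a stage by Lemma~\ref{lem:index}(2).
\end{proof}

\begin{lemma}[Stages give infinite traces]\label{lem:infinite}
Every sentence $\phi$ true in $M$ is true in some infinite trace.
\end{lemma}
\begin{proof}
\emph{Choosing blocks.} Let $b(t)$ be the least $b$ such that some stage $X$ has $[0,t]\subseteq X\subseteq[0,b]$. Let $X_t$ be the lexicographically least such stage for this $b$, and put $g(t)=b(t)+1$. The function $g$ is definable and nondecreasing, and $g(t)>t$. We choose an unbounded set $I$ of points such that
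\begin{equation}\label{eq:sparse}
g(i)\le j\quad\text{whenever $i<j$ belong to $I$.}
\end{equation}

For FO, countability lets us choose $I$ of order type $\omega$.

For MSO, let $I$ be the intersection of all admissible sets that contain $0$ and are closed under $g$. It is definable and closed under $g$, hence unbounded. Each nonzero $j\in I$ equals $g(j')$ for some $j'\in I$. Suppose \eqref{eq:sparse} fails, and take the least $j\in I$ with $i<j<g(i)$ for some $i\in I$. Write $j=g(j')$. Monotonicity gives $j'<i$, so $j'<i<g(j')$, contrary to the choice of $j$. By Lemma~\ref{lem:model}(2), $I$ with its admissible subsets is itself a model, with no last point.

In both cases the stages $X_i$, for $i\in I$, increase strictly and cover $M$. Define the \emph{block} $B_j=X_j\setminus X_{j^-}$, where $j^-$ is the predecessor of $j$ in $I$. The first block is the first stage. The blocks partition $M$.

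\emph{Labelling blocks.} Let $c_j:X_j\to\{1,\dots,n\}$ be the canonical colouring. There is a map $h_j$ on colours, and for each $y\in B_j$ a map $e_y$ from colours to links, such that
\[
c_j(x)=h_j(c_{j^-}(x))\quad\text{and}\quad\link(x,y)=e_y(c_{j^-}(x))\qquad(x\in X_{j^-}).
\]
Use fixed default values for unused colours and for the first block. Label $y\in B_j$ with $(c_j(y),e_y,h_j)$. There are finitely many labels. For $x\in B_i$ and $y\in B_j$ with $i<j$, we have the rule
\begin{equation}\label{eq:link}
\begin{gathered}
\link(x,y)=e_y(c),\text{ where $c$ results from $c_i(x)$}\\
\text{by applying the maps $h_l$, for $i<l<j$, in order.}
\end{gathered}
\end{equation}
In the MSO case, we express this by asserting the existence of an admissible assignment of colours to the indices $l$ with $i\le l<j$ that starts at $c_i(x)$, follows the maps, and ends at $c$. The assignment $l\mapsto c_l(x)$ starts correctly and follows the maps, and by induction it is the only one that does.

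Each labelled block is a definable part of a prefix expanded by definable sets. It is therefore pseudofinite, by Lemmas~\ref{lem:model}(5) and~\ref{lem:pseudo}. A \emph{finite block} is any nonempty finite structure with such labels, whose third component is constant. The \emph{sum} of an $\omega$-sequence of finite blocks is their disjoint union, linked according to \eqref{eq:link}.

\emph{The FO case.} Let $q\ge3$ bound the rank of $\phi$. Replace each block by a $q$-equivalent finite block, and take the sum $M'$. Playing block by block shows that $M'$ is $q$-equivalent to $M$. So $M'$ is linearly ordered and satisfies $\phi$. By \eqref{eq:sparse}, each block of $M$ lies wholly before all blocks at least two places later. Corresponding blocks use the same labels, so this also holds in $M'$. Every point of $M'$ thus has finitely many predecessors, and $M'$ is an infinite trace.

\emph{The MSO case.} We claim that for each formula $\psi(\bar Z)$ with only set variables free, there are a number $r$ and an MSO sentence $\psi^*$ about words such that
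\[
\psi(\bar Z)\text{ holds}\iff\text{the word }i\mapsto\text{$r$-type of }(B_i,\bar Z\cap B_i)\text{ satisfies }\psi^*.
\]
The same $r$ and $\psi^*$ work for $M$, with words over $I$, and for every sum of finite blocks, with words over $\mathbb N$ and all sets admissible. In $M$, the displayed word is admissible by \textsc{Comprehension}.

To prove the claim, replace point variables by singletons. The atoms are then $Z\subseteq Z'$, ``$Z$ meets $v$'', and ``$R_j(x,y)$ for some $x\in Z$ and $y\in Z'$''. Their truth within a block is determined by its $2$-type. That type also tells us which labels occur in $Z$ and $Z'$, so \eqref{eq:link} handles witnesses in different blocks. Boolean connectives are immediate, since a type determines the types of smaller rank.

For $\exists Z\,\psi(\bar Z,Z)$, suppose $r$ and $\psi^*$ are given. The $(r+1)$-type of $(B_i,\bar Z\cap B_i)$ determines which $r$-types arise by marking one more subset of $B_i$. Our translation says that some word chooses such an $r$-type at each $i$ and satisfies $\psi^*$. A witness $Z$ yields such a word. Conversely, given the word, we need a single set $Z$ that realizes its choice in every block. In a sum of finite blocks this is clear. In $M$, take in each block the lexicographically least subset realizing the choice (Lemma~\ref{lem:model}(4)). The union of these subsets is definable, hence admissible. This proves the claim.

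Now conjoin to $\phi$ the axiom \textsc{Order} and the universal closure of \textsc{Induction} for the formula $x\in Z$. The model $I$ satisfies the sentence
\begin{center}
``some word whose letters are $r$-types of finite blocks satisfies $\phi^*$''.
\end{center}
Siefkes's theorem~\cite{Siefkes,Riba} states that a model of \textsc{Order}, \textsc{Induction}, and \textsc{Comprehension} with no last point satisfies the same MSO sentences about the order as $(\mathbb N,<)$. So there is such a word over $\mathbb N$. Choose a finite block for each of its letters and take the sum. By the claim, the sum satisfies $\phi$ with all sets admissible. It is infinite and satisfies induction for all sets, so it has order type $\omega$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Suppose the finite $\alpha$-safe traces have bounded width. Then $T(\alpha)$ proves every MSO sentence true in all $\alpha$-safe traces. The same holds for FO when $\alpha$ is first-order.
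\end{theorem}
\begin{proof}
If $\phi$ is not provable, take a countable model of $T(\alpha)$ and $\neg\phi$. By Lemma~\ref{lem:invariant}, its prefixes satisfy one sentence $\Sep(k,m,3m)$ with $m>k$. Apply Lemma~\ref{lem:pseudo} if it has a last point, and Lemma~\ref{lem:infinite} otherwise. In either case some trace satisfies $\Safe(\alpha)\wedge\neg\phi$.
\end{proof}

\subsection{Necessity}

A finite graph has \emph{rank-width} at most $\rho$ if its vertices are the leaves of a binary tree with the following property: for the set $Z$ of leaves below any node, the adjacency matrix between $Z$ and $Z^c$ has rank at most $\rho$ over the two-element field.

Courcelle and Oum~\cite{CO} proved that a class of finite simple graphs has bounded rank-width if satisfiability in the class is decidable for MSO with the predicate $\Even(X)$, ``$X$ has even cardinality''.

\begin{lemma}[Axiomatizability bounds width]\label{lem:necessity}
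If the MSO sentences true in all finite $\alpha$-safe traces are recursively enumerable, then these traces have bounded width.
\end{lemma}
\begin{proof}
Finite counterexamples can also be enumerated, so validity is decidable.

Encode a trace as a graph. Each point $x$ gives a \emph{hub} $x$ and \emph{copies} $x_*,x_0,\dots,x_d$. Join each hub to its own copies, and join $x_*$ to $y_j$ when $R_j(x,y)$ holds. A set of vertices is a $(d+3)$-tuple of sets of points, and parity is MSO-definable from the order. So sentences about the graph that use $\Even$ translate effectively into MSO sentences about the trace. By Courcelle and Oum's theorem, the graphs have rank-width at most some $\rho$.

Restrict a witnessing tree to the hubs. Each of its sets $Y$ consists of the hubs in a set $Z$ whose matrix has rank at most $\rho$. Call a point \emph{torn} if $Z$ separates its hub from one of its copies. On either side, the torn hubs have nonempty, pairwise disjoint neighbourhoods across the cut, so there are at most $\rho$ of them.

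Let $y\notin Y$ be untorn. Each of its $d+2$ copies has one of at most $2^\rho$ neighbourhoods in $Z$. These determine the links from $y$ to all untorn points of $Y$. Allowing for the torn points on both sides gives
\[
\iota(Y)\le 2^{\rho(d+2)}\lambda^\rho+\rho.
\]
The same bound holds for $Y^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:complete} gives (5)$\Rightarrow$(2). A sentence $\phi$ holds in all finite safe traces exactly when $\textsc{Finite}\Rightarrow\phi$ holds in all safe traces. This gives (2)$\Rightarrow$(1) and (4)$\Rightarrow$(3). Enumerating proofs gives (1)$\Rightarrow$(3) and (2)$\Rightarrow$(4). Lemma~\ref{lem:necessity} gives (3)$\Rightarrow$(5). The implications (5)$\Rightarrow$(2)$\Rightarrow$(1) apply equally to FO.
\end{proof}

\section{Varying the hypotheses}

Linear time is not essential in the finite case. A \emph{partial trace} is a finite nonempty structure in which $<$ is a strict partial order. Its prefixes are its nonempty downward-closed subsets, and $\Safe(\alpha)$ now quantifies over these. Width is defined as before. When $<$ is empty, the safe structures form a class closed under induced substructures.

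Let $P(\alpha)$ consist of \textsc{Comprehension}, the partial order axioms, $\Safe(\alpha)$, and Tarski's form of finiteness:
\[
\exists X\,\phi(X)\Rightarrow\exists X\,\bigl(\phi(X)\wedge\forall Y\,(Y\subsetneq X\Rightarrow\neg\phi(Y))\bigr).\tag{\textsc{Minimal}}
\]
If the language includes $\Even$, add axioms saying that the empty set is even and that adding one point changes parity.

\begin{theorem}[Partially ordered time]\label{thm:partial}
For MSO with $\Even$, the following are equivalent: $P(\alpha)$ is complete for the $\alpha$-safe partial traces; the sentences true in all of them are recursively enumerable; they have bounded width. For MSO without $\Even$, bounded width implies completeness.
\end{theorem}
\begin{proof}
Write $\Sep$ with a set quantifier. Lemmas~\ref{lem:split} and~\ref{lem:width} then do not use linearity. In Lemma~\ref{lem:pseudo}, quantify over numberings of the colours, which do not affect badness, and obtain a minimal bad set from \textsc{Minimal}. That scheme also proves that parity is additive on disjoint unions, by removing a point from a minimal counterexample. So Duplicator's combined strategy respects $\Even$.

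In Lemma~\ref{lem:invariant}, take a minimal definable prefix $X$ that fails $\Sep(k,m,3m)$. Any point $x$ of a minimal nonempty upward-closed subset of $X$ is maximal in $X$. Thus $X\setminus\{x\}$ is a smaller prefix, and the argument applies with $X\setminus\{x\}$ and $X$ in place of $M_t$ and $M_{t+1}$. The whole model is a prefix, so it is pseudofinite, and completeness follows.

Completeness implies recursive enumerability. Finally, Lemma~\ref{lem:necessity} used linearity only to define parity.
\end{proof}

The remaining hypotheses are both used in Lemma~\ref{lem:invariant}. Safety makes $\alpha$ available in every prefix, and binary relations limit the effect of adding one point.

\begin{theorem}[Limits]\label{thm:limits}
The implication (3)$\Rightarrow$(1) of Theorem~\ref{thm:main} fails if $\Safe(\alpha)$ is replaced by an arbitrary first-order sentence. It also fails for first-order safety conditions if traces may carry a ternary relation.
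\end{theorem}
\begin{proof}
Take one binary relation $R$. By Trakhtenbrot's theorem~\cite{Trakhtenbrot}, the FO sentences true in no finite trace are not recursively enumerable. Those refutable from \textsc{Comprehension}, \textsc{Order}, \textsc{Induction}, and \textsc{Finite} form a recursively enumerable subset. So some FO sentence $\beta$ has no finite trace, yet holds in a model $M$ of these axioms. The logic of the empty class is decidable, but the axioms together with $\beta$ do not prove $\bot$. This gives the first claim.

The relation $R$ is nonempty in $M$. Otherwise Lemmas~\ref{lem:pseudo} and~\ref{lem:invariant}, applied to plain words, would make $M$ pseudofinite. For a ternary symbol $Q$, let $\alpha$ say: either $Q$ is empty, or $\beta$ holds of the relation $Q(\cdot,\cdot,z)$, where $z$ is the last point. The finite $\alpha$-safe traces are exactly those with $Q$ empty. They are plain words, so their MSO theory is decidable.

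In $M$, define $Q(x,y,z)$ to mean that $R(x,y)$ holds and $z$ is last. Every proper prefix has $Q$ empty, and $M$ satisfies the second alternative of $\alpha$. So we have a model of $T_f(\alpha)$ in which the valid sentence ``$Q$ is empty'' fails.
\end{proof}

\section{Recognizing completeness}

Completeness is a claim about infinitely many sentences. For our systems, one formal proof certifies it.

\begin{corollary}[A test for completeness]
The conditions of Theorem~\ref{thm:main} hold exactly when $T_f(\alpha)$ proves $\Sep(k,k+1,3k+3)$ for some $k$. Hence the set of $\alpha$ for which they hold is recursively enumerable.
\end{corollary}
\begin{proof}
If the width is at most $k$, the sentence is valid by Lemma~\ref{lem:width}, and provable by completeness. If the sentence is provable, soundness and Lemma~\ref{lem:width} bound the width.
\end{proof}

\section{Discussion}

For MSO on safety classes of traces with binary relations, injecting finiteness works whenever any effective method does. The only axiom specific to the class is its definition, asserted of every prefix. The complete systems for finite and for possibly infinite time differ by $\lozenge\,\END$ alone, as Campbell and Greenberg's example suggested.

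Our theorems concern quantified logics. A propositional temporal formula with an FO or MSO translation is covered, but its proof may use quantifiers, and we make no claim about calculi confined to a propositional fragment. For FO, and for partial orders without parity, we have proved only that bounded width suffices.

\begin{thebibliography}{99}

\bibitem{BP} M.~Boja\'nczyk and M.~Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. \emph{LICS}, 2016.

\bibitem{CG} E.~Campbell and M.~Greenberg. Injecting finiteness to prove completeness for finite linear temporal logic. arXiv preprint, 2021.

\bibitem{CE} B.~Courcelle and J.~Engelfriet. \emph{Graph Structure and Monadic Second-Order Logic}. Cambridge University Press, 2012.

\bibitem{CO} B.~Courcelle and S.~Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. \emph{J. Combin. Theory Ser. B} 97 (2007), 91--126.

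\bibitem{DGV} G.~De Giacomo and M.~Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. \emph{IJCAI}, 2013.

\bibitem{Doets} K.~Doets. Monadic $\Pi^1_1$-theories of $\Pi^1_1$-properties. \emph{Notre Dame J. Formal Logic} 30 (1989), 224--240.

\bibitem{FV} S.~Feferman and R.~L. Vaught. The first order properties of products of algebraic systems. \emph{Fund. Math.} 47 (1959), 57--103.

\bibitem{GtC} A.~Gheerbrant and B.~ten Cate. Complete axiomatizations of fragments of monadic second-order logic on finite trees. \emph{Log. Methods Comput. Sci.} 8(4:12), 2012.

\bibitem{KM} F.~Kr\"oger and S.~Merz. \emph{Temporal Logic and State Systems}. Springer, 2008.

\bibitem{MP} P.~Madhusudan and G.~Parlato. The tree width of auxiliary storage. \emph{POPL}, 2011.

\bibitem{OS} S.~Oum and P.~Seymour. Approximating clique-width and branch-width. \emph{J. Combin. Theory Ser. B} 96 (2006), 514--528.

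\bibitem{Riba} C.~Riba. A model theoretic proof of completeness of an axiomatization of monadic second-order logic on infinite words. \emph{IFIP TCS}, 2012.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B} 41 (1986), 92--114.

\bibitem{Rosu} G.~Ro\c{s}u. Finite-trace linear temporal logic: coinductive completeness. \emph{Runtime Verification}, 2016.

\bibitem{Seese} D.~Seese. The structure of the models of decidable monadic theories of graphs. \emph{Ann. Pure Appl. Logic} 53 (1991), 169--195.

\bibitem{Shelah} S.~Shelah. The monadic theory of order. \emph{Ann. of Math.} 102 (1975), 379--419.

\bibitem{Siebertz} S.~Siebertz. Definable decompositions for graphs of bounded cliquewidth. arXiv:2611.36387, 2026.

\bibitem{Siefkes} D.~Siefkes. \emph{B\"uchi's Monadic Second Order Successor Arithmetic}. Lecture Notes in Mathematics 120, Springer, 1970.

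\bibitem{Trakhtenbrot} B.~A. Trakhtenbrot. The impossibility of an algorithm for the decision problem for finite classes. \emph{Dokl. Akad. Nauk SSSR} 70 (1950), 569--572.

\end{thebibliography}

\end{document}
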